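\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Expected Sliced Stars and the Fekete--Meijer Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point cloud is commonly summarized by a center that minimizes the sum of the Euclidean distances to its points. This center is either (1) an arbitrary point of the space, the geometric median, or (2) a point of the cloud, the medoid. The worst-case ratio between the two optimal sums is called the star Steiner ratio. Fekete and Meijer conjectured that it equals $4/\pi$ in the plane and $4/3$ in three dimensions; the best upper bounds known to us are $1.3631$ and $1.3833$. We prove the conjecture and its extension to every dimension $d\ge2$: the ratio is the mean distance between two points of the unit sphere. Our approach resembles the construction of expected sliced transport plans, in which one-dimensional plans are lifted to the original space and averaged over directions. For $d\ge3$, lifting and averaging one-dimensional stars gives an explicit random center that achieves the sharp constant. In the plane, we lift and average cuts of the slices, weighted by the squared mass that the one-dimensional optimal plans move across them. As applications, we determine the price of using medoids in $k$-median clustering and the best constant for extending a Banach-valued Lipschitz map to one more point of $\R^d$.
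\end{abstract}

\section{Introduction}

The Fermat--Weber problem asks for the point that minimizes the total distance to a finite set $S\subset\R^d$. In the language of optimal transport (OT), it asks for the Dirac mass closest to a discrete measure in the $1$-Wasserstein distance. Its solution, the geometric median, can be approximated iteratively \citep{weiszfeld}, but in general cannot be expressed by radicals \citep{bajaj}. In clustering, facility location and network design, the center must often be one of the given points. The segments joining a point of $S$ to all the others form a \emph{star}, and the segments joining an arbitrary point of $\R^d$ to the points of $S$ form a \emph{Steiner star}. The \emph{star Steiner ratio} $\rho_d$ is the supremum, over finite sets with at least two points, of the length of a shortest star divided by the length of a shortest Steiner star.

Spreading many points evenly over a sphere shows that $\rho_d\ge c_d$, where $c_d$ is the mean distance between two independent uniform points of $\Sph^{d-1}$. \citet{fm} proved that $\rho_d\le\sqrt2$, and conjectured that $\rho_2=c_2=4/\pi=1.2732\ldots$ and $\rho_3=c_3=4/3$. \citet{dt} lowered the planar bound to $1.3999$. \citet{dtx} then obtained $\rho_2\le1.3631$, $\rho_3\le1.3833$, and bounds below $\sqrt2$ in all dimensions, by relating the problem to the classical maximization of distance sums on a sphere \citep{ft,bjorck}. We are not aware of any later improvement. The classical results settle the case in which all points are equally far from the Steiner center. The difficulty is to choose a good point of $S$ when these distances differ.

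On the line there is nothing to lose, because a median can always be found among the given points. This suggests working with one-dimensional projections, or slices. Building on \citet{rowland} and \citet{mahey}, \citet{est} introduced a general way of returning from slices to the original space. They lift a plan from each slice to the original atoms, average the lifted plans over the directions, and evaluate the result with the Euclidean cost. They use this construction to define a metric. Lifting never creates new locations, which is also the constraint that distinguishes a star from a Steiner star.

We consider two questions. First, \textbf{can lifting and averaging produce a short star from the slices of a point cloud?} Second, \textbf{do the slices determine the exact value of the star Steiner ratio?} We answer both affirmatively.

The contributions of this paper are:
\begin{enumerate}
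\item Constructing the expected sliced star, and proving that for $d\ge3$ its cost is at most $c_d$ times that of the Steiner star from which it is built.
\item Proving that $\rho_2=4/\pi$ by lifting and averaging cuts of the slices. Hence $\rho_d=c_d$ for all $d\ge2$, which settles the conjecture of Fekete and Meijer.
\item Deriving sharp constants for medoid clustering and for one-point Lipschitz extension, and an improved comparison between stars and maximum matchings.
\end{enumerate}

\section{Expected Sliced Stars}

\subsection{Preliminaries}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\sigma$ is the uniform probability measure on $\Sph^{d-1}$. We set
\[
c_d:=\iint\|u-v\|\,d\sigma(u)\,d\sigma(v)=\frac{2^{d-1}\,\Gamma(d/2)^2}{\sqrt\pi\,\Gamma(d-1/2)},
\]
so that $c_2=4/\pi$, $c_3=4/3$ and $c_4=64/(15\pi)$. By Jensen's inequality, $c_d\ge1$. For a finite set $S\subset\R^d$, let $\cP(S)$ be the set of probability measures on $S$, and write $\mu(x)$ for $\mu(\{x\})$. For $\mu,\nu\in\cP(S)$ and $z\in\R^d$, define
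\[
f_\mu(z):=\int\|x-z\|\,d\mu(x)=W_1(\mu,\delta_z),\qquad
I(\mu,\nu):=\iint\|x-y\|\,d\mu(x)\,d\nu(y).
\]
When $\mu$ is uniform, $|S|f_\mu(z)$ is the length of the Steiner star centered at $z$. The function $f_\mu$ is $1$-Lipschitz, and $I(\mu,\nu)=\int f_\mu\,d\nu=\int f_\nu\,d\mu$. For $\theta\in\Sph^{d-1}$, the slice $\theta_\#\mu$ is the image of $\mu$ under $x\mapsto\theta\cdot x$.

\subsection{On slicing and lifting stars and cuts}

We lift two kinds of one-dimensional objects. Stars suffice for $d\ge3$, and cuts will be used in the plane.

\subsubsection{On slicing and lifting \textbf{stars}}

Let $\mu$ have finite support $S$, and put $P_\theta(x):=\theta_\#\mu(\{\theta\cdot x\})$. Following \citet{est}, the lift of a measure $\Lambda$ on pairs of atoms of $\theta_\#\mu$ is the measure on $S\times S$ with weights
\begin{equation}\label{eq:lift}
\frac{\mu(x)\mu(y)}{P_\theta(x)P_\theta(y)}\,\Lambda(\{(\theta\cdot x,\theta\cdot y)\}).
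\end{equation}
Fix a Steiner center $z\notin S$. On the slice $\theta$, its star is the unique plan that sends $\theta_\#\mu$ to $\theta\cdot z$. There is usually no atom above $\theta\cdot z$, so we send the mass to the atoms in a small window around it:
\[
\Lambda_\theta^\varepsilon:=\theta_\#\mu\otimes(\theta_\#\mu)|_{[\theta\cdot z-\varepsilon,\ \theta\cdot z+\varepsilon]}.
\]
We do not normalize $\Lambda_\theta^\varepsilon$, so each direction counts in proportion to the mass in its window. By \eqref{eq:lift}, the lift $\gamma_\theta^\varepsilon$ of $\Lambda_\theta^\varepsilon$ has weights
\begin{equation}\label{eq:liftedstar}
\gamma_\theta^\varepsilon(x,y)=\mu(x)\mu(y)\,\one\{|\theta\cdot(y-z)|\le\varepsilon\}.
\end{equation}

\begin{definition}[Expected sliced star]
The expected sliced star of $\mu$ at $z$ is the plan
\[
\bar\gamma^{\mu,z}:=\lim_{\varepsilon\downarrow0}
\frac{\E_{\theta\sim\sigma}[\gamma_\theta^\varepsilon]}{\E_{\theta\sim\sigma}[\gamma_\theta^\varepsilon(S\times S)]}.
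\]
\end{definition}

\begin{lemma}\label{lem:formula}
The limit exists and equals $\mu\otimes\nu_z$, where $\nu_z\in\cP(S)$ has weights proportional to $\mu(y)/\|y-z\|$.
\end{lemma}

The proof is in Appendix \ref{app:high}.

\begin{remark}
The cost $I(\mu,\nu_z)$ of this plan is the expected cost of a star whose center is drawn from $\nu_z$. The weights of $\nu_z$ are those of the iteration of \citet{weiszfeld}, which moves $z$ to the mean of $\nu_z$. We draw a sample from $\nu_z$ instead.
\end{remark}

\subsubsection{On slicing and lifting \textbf{cuts}}

Now let $d=2$ and $\mu,\nu\in\cP(S)$. A threshold $t\in\R$ on the slice $\theta$ lifts to the half-plane $H=\{x:\theta\cdot x>t\}$, and thus to the cut $S\cap H$. The monotone optimal plan from $\theta_\#\mu$ to $\theta_\#\nu$ moves the signed mass
\begin{equation}\label{eq:flux}
F(H):=\mu(H)-\nu(H)
\end{equation}
across $t$, and its lift moves the same mass out of $H$. We equip the half-planes with the measure $dH:=\frac\pi2\,d\sigma(\theta)\,dt$. Since $\int|\theta\cdot w|\,d\sigma(\theta)=\frac2\pi\|w\|$, we have Crofton's formula
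\begin{equation}\label{eq:crofton}
\|x-y\|=\int\big(\one_H(x)-\one_H(y)\big)^2\,dH.
\end{equation}
We will average the lifted cuts with respect to $F(H)^2\,dH$. As in the temperature scheme of \citet{est}, the averaging measure depends on the two measures being compared. We say that a set \emph{separates} $x$ and $y$ if it contains exactly one of them.

\subsection{The star Steiner ratio for discrete measures}

\begin{theorem}\label{thm:high}
Let $d\ge3$, let $\mu$ be a finitely supported probability measure on $\R^d$, and let $z\notin\supp\mu$. Then
\[
\int\|x-y\|\,d\bar\gamma^{\mu,z}(x,y)\le c_d\,f_\mu(z).
\]
\end{theorem}

We prove this in Appendix \ref{app:high}. The statement is false for $d=2$ (see Section \ref{sec:compare}), but its consequence for the best star remains true.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and every finitely supported probability measure $\mu$ on $\R^d$,
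\begin{equation}\label{eq:main}
\min_{y\in\supp\mu}f_\mu(y)\le c_d\min_{z\in\R^d}f_\mu(z).
\end{equation}
The constant cannot be lowered, even for uniform measures. In particular, $\rho_d=c_d$.
\end{theorem}

\begin{proof}[Sketch of the proof of Theorem \ref{thm:main}]
The complete proof is in Appendix \ref{app:main}. For $d\ge3$, inequality \eqref{eq:main} follows from Theorem \ref{thm:high}. In the plane, we place the Steiner center at the origin and suppose that some ratio $\lambda>4/\pi$ occurs.
\begin{enumerate}
\item A counterexample $S$ with the fewest points carries two probability measures $\mu,\nu$ such that, on $S$, $f_\mu$ is constant and $f_\nu=\lambda\|\cdot\|$.
\item The variation of the norm on $S$ is then an integral of $F$ over lifted cuts. Consequently, two points with different norms are separated by a random lifted cut with a probability that we can bound from below.
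\item For a suitable mixture $m$ of $\mu$ and $\nu$, we compare $I(m,m)$ with a mean distance on the unit circle. The comparison has two terms:
\begin{enumerate}
\item a gain proportional to $\int F^2\,dH$, which comes from mixing;
\item a loss caused by the unequal norms, which step 2 bounds one cut at a time.
\end{enumerate}
\end{enumerate}
The gain covers the loss because $\pi^2<3+4\sqrt3$, and this contradicts $\lambda>4/\pi$.
\end{proof}

\section{Examples and Applications}

\subsection{Comparison of Lifted Centers}\label{sec:compare}

A simpler rule is to lift the median of a uniformly random slice. The mean of the resulting atom is the projection median \citep{dls}. The atom itself, however, can be a poor center. Place mass $h^{-2}$ at $(0,h)$ and split the remaining mass equally between $(\pm1,0)$. As $h\to\infty$, the costs at the origin and at $(\pm1,0)$ tend to $1$. The far atom has cost asymptotic to $h$ and is selected with probability $\frac2\pi\arctan(1/h)$. The expected cost therefore tends to $1+2/\pi>\sqrt2$.

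The expected sliced star is sharp for $d\ge3$. In the plane, its cost at $z=0$ exceeds $\frac4\pi f_\mu(0)$ when $\mu$ is spread over two nearby circles centered at the origin; see Remark \ref{rem:plane}. This is why the planar case needs its own argument.

\subsection{Medoid Clustering}

\begin{corollary}
Let $\mu$ be a finitely supported probability measure on $\R^d$. For every set $Z\subset\R^d$ of $k$ centers there is a set $Y\subset\supp\mu$ of at most $k$ centers with
\[
\int\operatorname{dist}(x,Y)\,d\mu(x)\le c_d\int\operatorname{dist}(x,Z)\,d\mu(x).
\]
The constant is optimal for every $k\ge1$.
\end{corollary}

\begin{proof}
Assign each atom to a nearest point of $Z$, and apply Theorem \ref{thm:main} to each nonempty cluster. For optimality, take $k$ translates of a nearly extremal measure, so far apart that an optimal $Y$ has one point in each.
\end{proof}

\subsection{Stars and Maximum Matchings}

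For an even number of points in the plane, \citet{fm} proved that a shortest Steiner star is at most $2/\sqrt3$ times as long as a longest perfect matching. By Theorem \ref{thm:main}, a shortest star is therefore at most $8/(\pi\sqrt3)<1.4703$ times as long as that matching. The bound of \citet{dtx} is $1.5739$. We do not claim that the new bound is sharp.

\subsection{Lipschitz Extension}

A Banach-valued Lipschitz map on a finite subset of a Hilbert space extends to one more point at the price of a factor $\sqrt2$ \citep{basso}. We obtain the exact factor in each dimension.

\begin{corollary}
Let $S\subset\R^d$ be finite and nonempty, let $z\notin S$, and let $X$ be a Banach space. Every $1$-Lipschitz map $\Phi:S\to X$ has a $c_d$-Lipschitz extension to $S\cup\{z\}$. No smaller constant has this property.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $\min_{\nu\in\cP(S)}[I(\mu,\nu)-c_df_\mu(z)]\le0$ for every $\mu\in\cP(S)$. The minimax theorem gives $\nu\in\cP(S)$ with $f_\nu(x)\le c_d\|x-z\|$ for all $x\in S$. Set $\Phi(z):=\int\Phi\,d\nu$. Then $\|\Phi(x)-\Phi(z)\|_X\le f_\nu(x)\le c_d\|x-z\|$.

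For optimality, let $\mu$ maximize $L:=I(\mu,\mu)$ among the probability measures on a finite $\varepsilon$-net of $\Sph^{d-1}$, and let $S:=\supp\mu$. Rounding $\sigma$ to the net shows that $L\ge c_d-2\varepsilon$, and first-order optimality gives $f_\mu=L$ on $S$. Hence $\Phi(x):=(\|x-y\|-L)_{y\in S}$ is a $1$-Lipschitz map into
\[
X:=\Big\{w\in\ell_\infty(S):\sum_{y\in S}\mu(y)w_y=0\Big\}.
\]
Every $w\in X$ has a coordinate $w_x\ge0$, and then $\|w-\Phi(x)\|_\infty\ge w_x+L\ge L$. Thus every extension to $z=0$ has Lipschitz constant at least $L$.
\end{proof}

\section{Conclusions}

We showed that requiring the center of a point cloud in $\R^d$ to be one of its points costs at most the factor $c_d$, and that this factor is optimal. This confirms the values $4/\pi$ and $4/3$ conjectured by Fekete and Meijer, and it holds for arbitrary weights. Both parts of the proof lift one-dimensional objects to the original atoms and average them over the slices. For $d\ge3$ this gives a sampling rule in closed form. In the plane the argument is indirect, and it would be interesting to find an equally simple rule with the sharp constant.

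\begin{thebibliography}{99}

\bibitem[Bajaj(1988)]{bajaj}
C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.}, 3:177--191, 1988.

\bibitem[Baringhaus and Franz(2004)]{bf}
L.~Baringhaus and C.~Franz. On a new multivariate two-sample test. \emph{J. Multivariate Anal.}, 88:190--206, 2004.

\bibitem[Basso(2018)]{basso}
G.~Basso. Lipschitz extensions to finitely many points. \emph{Anal. Geom. Metr. Spaces}, 6:174--191, 2018.

\bibitem[Bj\"orck(1956)]{bjorck}
G.~Bj\"orck. Distributions of positive mass, which maximize a certain generalized energy integral. \emph{Ark. Mat.}, 3:255--269, 1956.

\bibitem[Dumitrescu and T\'oth(2008)]{dt}
A.~Dumitrescu and C.~D. T\'oth. On stars and Steiner stars. In \emph{Proc. 19th ACM--SIAM Symposium on Discrete Algorithms}, 2008.

\bibitem[Dumitrescu et~al.(2009)]{dtx}
A.~Dumitrescu, C.~D. T\'oth, and G.~Xu. On stars and Steiner stars. \emph{Discrete Optim.}, 6:324--332, 2009.

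\bibitem[Dunkl and Williams(1964)]{dw}
C.~F. Dunkl and K.~S. Williams. A simple norm inequality. \emph{Amer. Math. Monthly}, 71:53--54, 1964.

\bibitem[Durocher et~al.(2017)]{dls}
S.~Durocher, A.~Leblanc, and M.~Skala. The projection median as a weighted average. \emph{J. Comput. Geom.}, 8:78--104, 2017.

\bibitem[Fejes~T\'oth(1956)]{ft}
L.~Fejes~T\'oth. On the sum of distances determined by a pointset. \emph{Acta Math. Acad. Sci. Hungar.}, 7:397--401, 1956.

\bibitem[Fekete and Meijer(2000)]{fm}
S.~P. Fekete and H.~Meijer. On minimum stars and maximum matchings. \emph{Discrete Comput. Geom.}, 23:389--407, 2000.

\bibitem[Kaplansky(1945)]{kaplansky}
I.~Kaplansky. A contribution to von Neumann's theory of games. \emph{Ann. of Math.}, 46:474--479, 1945.

\bibitem[Liu et~al.(2024)]{est}
X.~Liu, R.~Mart\'in~D\'iaz, Y.~Bai, A.~Shahbazi, M.~Thorpe, A.~Aldroubi, and S.~Kolouri. Expected sliced transport plans. arXiv:2410.12176, 2024.

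\bibitem[Mahey et~al.(2023)]{mahey}
G.~Mahey, L.~Chapel, G.~Gasso, C.~Bonet, and N.~Courty. Fast optimal transport through sliced generalized Wasserstein geodesics. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Rowland et~al.(2019)]{rowland}
M.~Rowland, J.~Hron, Y.~Tang, K.~Choromanski, T.~Sarlos, and A.~Weller. Orthogonal estimation of Wasserstein distances. In \emph{Proc. AISTATS}, 2019.

\bibitem[Schoenberg(1942)]{schoenberg}
I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108, 1942.

\bibitem[Weiszfeld(1937)]{weiszfeld}
E.~Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum. \emph{T\^ohoku Math. J.}, 43:355--386, 1937.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:high}: The cost of the expected sliced star}\label{app:high}

\subsection{Preliminaries on expected sliced stars}

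\begin{proof}[Proof of Lemma \ref{lem:formula}]
Under $\sigma$, the first coordinate of $\theta$ has a density $\varphi$ that is continuous and positive at $0$. By \eqref{eq:liftedstar} and rotation invariance,
\[
\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\,\E_{\theta\sim\sigma}[\gamma_\theta^\varepsilon(x,y)]
=\varphi(0)\,\frac{\mu(x)\mu(y)}{\|y-z\|}.
\]
Dividing by the sum over the finite set $S\times S$ gives the claim.
\end{proof}

From now on we translate the Steiner center to $z=0$. In both appendices, for $x,y\ne0$ we write
\[
r=\|x\|,\qquad s=\|y\|,\qquad u=x/r,\qquad v=y/s,\qquad D=\|x-y\|,
\]
so that
\begin{equation}\label{eq:cosine}
D^2=(r-s)^2+rs\,\|u-v\|^2.
\end{equation}
We will use the binomial series
\begin{equation}\label{eq:series}
1-\sqrt{1-w}=\sum_{k\ge1}a_kw^k\quad(0\le w\le1),\qquad a_k>0,\quad\sum_{k\ge1}a_k=1.
\end{equation}

\subsection{An auxiliary result}

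Define the kernels
\[
\kappa:=\frac{4rs}{(r+s)^2}\in(0,1],\qquad b:=\frac{1+u\cdot v}{2}\in[0,1].
\]
Let $B:=(1+u\cdot\theta)/2$ with $\theta\sim\sigma$. For every unit vector $u$, the law of $B$ is $\operatorname{Beta}(\frac{d-1}2,\frac{d-1}2)$. The next proposition says that making the directions uniform can only increase the cost. Its proof uses positive definite kernels on the sphere in the manner of \citet{schoenberg}.

\begin{proposition}\label{prop:sym}
For $d\ge2$ and every finitely supported probability measure $\mu$ on $\R^d\setminus\{0\}$,
\begin{equation}\label{eq:sym}
\iint D\Big(\frac1r+\frac1s\Big)\,d\mu\,d\mu\le\iint\frac4\kappa\,\E\sqrt{1-\kappa B}\;d\mu\,d\mu.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:cosine}, $D^2=(r+s)^2(1-\kappa b)$. Hence, by \eqref{eq:series},
\[
D\Big(\frac1r+\frac1s\Big)=\frac4\kappa\sqrt{1-\kappa b}=\frac4\kappa-4\sum_{k\ge1}a_k\kappa^{k-1}b^k.
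\]
The right side of \eqref{eq:sym} minus the left side is therefore
\[
4\sum_{k\ge1}a_k\iint\kappa^{k-1}\big(b^k-\E B^k\big)\,d\mu\,d\mu.
\]
It suffices to show that each integrand is a positive semidefinite kernel. The kernel $\kappa$ is positive semidefinite because
\[
\kappa=4\int_0^\infty(re^{-tr})(se^{-ts})\,t\,dt.
\]
So is $b$, and by the Schur product theorem so is $b^k$. Moreover, for every finitely supported signed measure $\eta$ on the sphere, the measure $\eta_0:=\eta-\eta(\Sph^{d-1})\sigma$ satisfies
\[
\iint(b^k-\E B^k)\,d\eta\,d\eta=\iint b^k\,d\eta_0\,d\eta_0\ge0.
\]
Thus $b^k-\E B^k$ is positive semidefinite, and the Schur product theorem finishes the proof.
\end{proof}

\subsection{The proof in dimension at least three}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Since $\|u-\theta\|=2\sqrt{1-B}$, we have $\E\sqrt{1-B}=c_d/2$. With $a=(d-1)/2\ge1$, the Beta integral gives
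\[
\frac{\E\big[B/\sqrt{1-B}\big]}{\E\sqrt{1-B}}
=\frac{\Gamma(a+1)\Gamma(a-\frac12)}{\Gamma(a)\Gamma(a+\frac12)}=\frac{d-1}{d-2}\le2.
\]
Write $1-\kappa B=(1-B)+(1-\kappa)B$. By concavity of the square root,
\begin{equation}\label{eq:tangent}
\E\sqrt{1-\kappa B}\le\E\sqrt{1-B}+\frac{1-\kappa}2\,\E\frac{B}{\sqrt{1-B}}\le\frac{c_d}2\,(2-\kappa).
\end{equation}
The integrand on the right of \eqref{eq:sym} is thus at most $c_d(4/\kappa-2)=c_d(r/s+s/r)$. Put $M:=\int\|y\|^{-1}d\mu(y)$. Then Proposition \ref{prop:sym} yields
\[
2M\,I(\mu,\nu_0)=\iint D\Big(\frac1r+\frac1s\Big)d\mu\,d\mu
\le c_d\iint\Big(\frac rs+\frac sr\Big)d\mu\,d\mu=2M\,c_d\,f_\mu(0).
\]
By Lemma \ref{lem:formula}, this is the claim.
\end{proof}

\begin{remark}[Failure in the plane]\label{rem:plane}
For $d=2$ we have $\E[B/\sqrt{1-B}]=\infty$. Consequently $\E\sqrt{1-\kappa B}>\frac{c_2}2(2-\kappa)$ for $\kappa<1$ close to $1$, while equality holds at $\kappa=1$. For rotation-invariant measures, \eqref{eq:sym} is an equality. Hence $I(\mu,\nu_0)>c_2f_\mu(0)$ when $\mu$ is the average of the uniform measures on two distinct, sufficiently close circles centered at $0$. The strict inequality persists for fine discretizations.
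\end{remark}

\section{Proof of Theorem \ref{thm:main}: The star Steiner ratio}\label{app:main}

In Sections \ref{app:balanced} and \ref{app:plane}, we take $d=2$ and write $c:=c_2=4/\pi$.

\subsection{Reduction to balanced pairs}\label{app:balanced}

\begin{definition}[Balanced pair]
Let $S\subset\R^2\setminus\{0\}$ be finite and let $\lambda>0$. A pair $\mu,\nu\in\cP(S)$ is $\lambda$-balanced if
\[
f_\mu(x)=\lambda f_\mu(0)\quad\text{and}\quad f_\nu(x)=\lambda\|x\|\qquad\text{for all }x\in S.
\]
For such a pair we write $R:=f_\mu(0)$, $R':=f_\nu(0)$ and $\Delta:=R-R'$.
\end{definition}

Integrating the two identities gives
\begin{equation}\label{eq:energies}
I(\mu,\mu)=I(\mu,\nu)=\lambda R,\qquad I(\nu,\nu)=\lambda R'.
\end{equation}

\begin{proposition}\label{prop:reduction}
If \eqref{eq:main} fails in the plane, then there is a $\lambda$-balanced pair with $\lambda>c$ and $RR'=1$.
\end{proposition}

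\begin{proof}
For a nonempty finite set $S\subset\R^2\setminus\{0\}$, let
\[
\lambda(S):=\max_{\mu\in\cP(S)}\ \min_{y\in S}\frac{f_\mu(y)}{f_\mu(0)}.
\]
In a counterexample to \eqref{eq:main}, the optimal Steiner center lies outside the support. Translating it to $0$ gives a set with $\lambda(S)>c$. Choose such a set of least cardinality, and put $\lambda:=\lambda(S)$. Every maximizer $\mu$ has full support, since $\lambda(\supp\mu)\ge\lambda$.

What follows is the argument of \citet{kaplansky} for completely mixed games. Let $A_{xy}:=\|x-y\|/\|x\|$ for $x,y\in S$. The substitution $p(x)=\mu(x)\|x\|/f_\mu(0)$ is a support-preserving bijection of $\cP(S)$, and $(p^TA)_y=f_\mu(y)/f_\mu(0)$. Thus $\lambda$ is the value of the matrix game $A$, and every optimal row strategy has full support.

Let $p$ be an extreme point of the polytope of optimal row strategies, and let $\nu$ be an optimal column strategy. By complementary slackness, $A\nu=\lambda\one$, and $\nu$ is supported on $T:=\{y:(p^TA)_y=\lambda\}$. Suppose that $T\ne S$. Then there is a nonzero $w\in\R^S$ with $(w^TA)_y=0$ for all $y\in T$. It satisfies $\lambda\sum_xw_x=w^TA\nu=0$. For small $\varepsilon>0$, both $p+\varepsilon w$ and $p-\varepsilon w$ are then optimal strategies, which contradicts extremality.

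Hence $p^TA=\lambda\one^T$ and $A\nu=\lambda\one$. These identities say that $(\mu,\nu)$ is $\lambda$-balanced, where $\mu$ corresponds to $p$. A dilation preserves this property and makes $RR'=1$.
\end{proof}

\subsection{The proof in the plane}\label{app:plane}

We state three lemmas, and then prove them and combine them.

\begin{lemma}\label{lem:cut}
Let $(\mu,\nu)$ be a $\lambda$-balanced pair on $S$. Then $\Delta\ge0$, and there is a random set $C\subset S$ such that, for all distinct $x,y\in S$,
\[
\frac{(r-s)^2}{D}\le\frac{2\Delta}\lambda\,\Prob(C\text{ separates }x,y).
\]
\end{lemma}

\begin{lemma}\label{lem:inversion}
If, in addition, $RR'=1$, then there is a random set $C\subset S$ such that, for all distinct $x,y\in S$,
\[
\frac{(r-s)^2}{\sqrt{rs}\,D}\le\frac{2\Delta}\lambda\,\Prob(C\text{ separates }x,y).
\]
\end{lemma}

For the third lemma, define
\begin{align*}
e(x,y)&:=D-\sqrt{rs}\,\|u-v\|-\frac c2\big(\sqrt r-\sqrt s\big)^2,\\
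\omega(x,y)&:=\frac{c^2}4+\beta\,\big(c-\|u-v\|\big),\qquad\text{where }\beta:=\frac1\pi\Big(\frac8{\sqrt3}-4\Big)\in\Big(0,\frac14\Big).
\end{align*}
Note that $e(x,x)=0$, and that $\omega>0$ because $c>1$ and $\|u-v\|\le2$.

\begin{lemma}\label{lem:pointwise}
If $x,y\in\R^2\setminus\{0\}$ are distinct and $|r-s|\le D/c$, then
\[
e(x,y)\le\omega(x,y)\,\frac{(r-s)^2}{D}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $F$ be as in \eqref{eq:flux}. It is bounded and vanishes when $|t|>\max_{x\in S}\|x\|$. Integrating \eqref{eq:crofton} against $\mu-\nu$ in both variables, and using \eqref{eq:energies}, we get
\begin{equation}\label{eq:energy-distance}
2\int F^2\,dH=2I(\mu,\nu)-I(\mu,\mu)-I(\nu,\nu)=\lambda\Delta.
\end{equation}
The first equality is the known sliced form of the energy distance \citep{bf}. In particular, $\Delta\ge0$. Integrating \eqref{eq:crofton} in one variable gives
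\[
f_\nu(x)-f_\mu(x)=\int\big(2\cdot\one_H(x)-1\big)F(H)\,dH.
\]
On $S$ the left side equals $\lambda\|x\|-\lambda R$. Therefore, for $x,y\in S$,
\[
\lambda(r-s)=2\int\big(\one_H(x)-\one_H(y)\big)F(H)\,dH.
\]
The half-planes that separate $x$ and $y$ have measure $D$ by \eqref{eq:crofton}. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cs}
\frac{(r-s)^2}{D}\le\frac4{\lambda^2}\int_{\{H\text{ separates }x,y\}}F(H)^2\,dH.
\end{equation}
If $\Delta=0$, the right side vanishes and we take $C=\emptyset$. Otherwise, by \eqref{eq:energy-distance}, $\frac2{\lambda\Delta}F(H)^2\,dH$ is a probability measure. Draw $H$ from it and let $C:=S\cap H$. Then \eqref{eq:cs} is the claimed inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inversion}]
Let $x^*:=x/\|x\|^2$, so that $\|x^*\|=1/r$ and $\|x^*-y^*\|=D/(rs)$. On $S^*:=\{x^*:x\in S\}$ define probability measures by
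\[
\mu^*(x^*):=\frac{\|x\|\,\nu(x)}{R'},\qquad\nu^*(x^*):=\frac{\|x\|\,\mu(x)}{R}.
\]
Then $f_{\mu^*}(0)=1/R'=R$ and $f_{\nu^*}(0)=1/R=R'$. For $x\in S$ we also have
\[
f_{\mu^*}(x^*)=\frac{f_\nu(x)}{R'\|x\|}=\lambda R,\qquad
f_{\nu^*}(x^*)=\frac{f_\mu(x)}{R\|x\|}=\lambda\|x^*\|.
\]
So $(\mu^*,\nu^*)$ is $\lambda$-balanced, with the same $\Delta$. Apply Lemma \ref{lem:cut} to this pair and pull the random set back to $S$. We obtain a random set $C_1\subset S$ with
\[
\frac{(r-s)^2}{rs\,D}=\frac{(1/r-1/s)^2}{D/(rs)}\le\frac{2\Delta}\lambda\,\Prob(C_1\text{ separates }x,y).
\]
Let $C_0$ be the random set that Lemma \ref{lem:cut} gives for $(\mu,\nu)$, and let $C$ be $C_0$ or $C_1$ according to an independent fair coin. The claim follows from $\frac1{\sqrt{rs}}\le\frac12\big(1+\frac1{rs}\big)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pointwise}]
Put $\zeta:=|r-s|/D\in[0,1/c]$ and $q:=D/(r+s)\in(0,1]$. Since $\|u-v\|\le2$, identity \eqref{eq:cosine} gives $D^2\ge\frac14\|u-v\|^2\big((r-s)^2+4rs\big)$. That is,
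\begin{equation}\label{eq:dw}
q\ge\tfrac12\|u-v\|,
\end{equation}
which is the inequality of \citet{dw}. By \eqref{eq:series}, the function
\[
g(w):=\frac1{1+\sqrt{1-w^2}}=\sum_{k\ge1}a_kw^{2k-2}\qquad(0\le w\le1)
\]
has nonnegative Taylor coefficients. From \eqref{eq:cosine} we have $\sqrt{rs}\,\|u-v\|=D\sqrt{1-\zeta^2}$. We also have $2\sqrt{rs}=(r+s)\sqrt{1-\zeta^2q^2}$. Hence
\[
D-\sqrt{rs}\,\|u-v\|=\frac{(r-s)^2}D\,g(\zeta),\qquad
\big(\sqrt r-\sqrt s\big)^2=\frac{(r-s)^2}{r+s+2\sqrt{rs}}=\frac{(r-s)^2}D\,q\,g(\zeta q).
\]
It follows that $e(x,y)=\frac{(r-s)^2}D\,G(\zeta,q)$, where
\[
G(\zeta,q):=g(\zeta)-\frac c2\,q\,g(\zeta q)=\sum_{k\ge1}a_k\,\zeta^{2k-2}\Big(1-\frac c2\,q^{2k-1}\Big).
\]
Since $c/2<1$, the series shows that $G$ is nondecreasing in $\zeta$, and decreasing and concave in $q\in[0,1]$. Let $h(q):=G(1/c,q)$. Using \eqref{eq:dw} and the tangent line to $h$ at $c/2$, we find
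\[
G(\zeta,q)\le h\big(\tfrac12\|u-v\|\big)\le h(c/2)-\tfrac12h'(c/2)\,\big(c-\|u-v\|\big).
\]
It remains to compute the two constants. We have $g(1/2)=4-2\sqrt3$ and $g(1/c)=\frac{c^2}4\big(4-\sqrt{16-\pi^2}\big)$, so
\[
h(c/2)=g(1/c)-\frac{c^2}4\,g(1/2)=\frac{c^2}4\Big(2\sqrt3-\sqrt{16-\pi^2}\Big)<\frac{c^2}4.
\]
The last inequality is equivalent to $\pi^2<3+4\sqrt3$, and indeed $\pi^2<9.9<3+4\sqrt3$. Finally, $(w\,g(w))'=g(w)/\sqrt{1-w^2}$, so
\[
-\tfrac12h'(c/2)=\frac c4\cdot\frac{g(1/2)}{\sqrt3/2}=\beta.
\]
Thus $G(\zeta,q)\le\omega(x,y)$.
\end{proof}

\begin{proposition}\label{prop:plane}
Inequality \eqref{eq:main} holds for $d=2$.
\end{proposition}

\begin{proof}
Suppose that it fails. Let $(\mu,\nu)$ be the pair given by Proposition \ref{prop:reduction}, so that $\lambda>c$ and $RR'=1$.

\begin{itemize}
\item \emph{Two a priori bounds.} Since $f_\nu$ is $1$-Lipschitz and equals $\lambda\|\cdot\|$ on $S$, we have $|r-s|\le D/\lambda\le D/c$. So Lemma \ref{lem:pointwise} applies to all distinct $x,y\in S$. Next, \eqref{eq:energies} and the triangle inequality give $\lambda R=I(\mu,\nu)\le R+1/R$. As $\lambda>5/4$, this implies $R<2$, and hence $0\le\Delta<2$.

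\item \emph{The mixture.} Let
\[
\tau:=\frac R{1+R},\qquad m:=(1-\tau)\mu+\tau\nu,\qquad Z:=\int\sqrt{\|x\|}\,dm(x).
\]
Then $\int\|x\|\,dm=R-\tau\Delta=(R+RR')/(1+R)=1$. By \eqref{eq:energies},
\begin{equation}\label{eq:Imm}
I(m,m)=\lambda(R-\tau^2\Delta)=\lambda+\lambda\,\tau(1-\tau)\Delta.
\end{equation}
Applying Jensen's inequality to $\mu$ and to $\nu$ separately gives
\begin{equation}\label{eq:Z}
Z^2\le\big((1-\tau)\sqrt R+\tau\sqrt{R'}\big)^2=\frac{4R}{(1+R)^2}=4\tau(1-\tau).
\end{equation}
Define $\alpha\in\cP(S)$ by $\alpha(x):=\sqrt{\|x\|}\,m(x)/Z$. For signed measures on $S$, put
\[
\langle\eta,\eta'\rangle:=\iint\big(c-\|u-v\|\big)\,d\eta(x)\,d\eta'(y),\qquad Q:=\langle\alpha,\alpha\rangle.
\]
If $\phi$ is the angle between $u$ and $v$, then
\[
c-\|u-v\|=\frac4\pi-2\Big|\sin\frac\phi2\Big|=\frac8\pi\sum_{k\ge1}\frac{\cos k\phi}{4k^2-1}.
\]
Hence the form $\langle\cdot,\cdot\rangle$ is positive semidefinite, and $Q\ge0$.

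\item \emph{Lower bound.} By the definitions of $\alpha$, $Q$ and $Z$,
\[
\iint\sqrt{rs}\,\|u-v\|\,dm\,dm=Z^2(c-Q),\qquad
\frac12\iint\big(\sqrt r-\sqrt s\big)^2dm\,dm=1-Z^2.
\]
Together with \eqref{eq:Imm} and \eqref{eq:Z}, these identities give
\begin{equation}\label{eq:lower}
\iint e\,dm\,dm=I(m,m)-c+Z^2Q\ge(\lambda-c)+Z^2\Big(\frac{\lambda\Delta}4+Q\Big).
\end{equation}

\item \emph{Upper bound.} Fix any $C\subset S$, and let $\alpha_1,\alpha_2$ be the restrictions of $\alpha$ to $C$ and to $S\setminus C$. Then $4\,\alpha(C)\,\alpha(S\setminus C)\le1$, and
\[
4\langle\alpha_1,\alpha_2\rangle=Q-\langle\alpha_1-\alpha_2,\alpha_1-\alpha_2\rangle\le Q.
\]
Therefore
\begin{equation}\label{eq:onecut}
\iint_{\{C\text{ separates }x,y\}}\omega\,d\alpha\,d\alpha\le\frac12\Big(\frac{c^2}4+\beta Q\Big).
\end{equation}
We now apply Lemma \ref{lem:pointwise}, then Lemma \ref{lem:inversion} (recall that $\omega>0$), and then \eqref{eq:onecut} to each value of the random cut:
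\begin{align*}
\iint e\,dm\,dm
&\le Z^2\iint_{\{x\ne y\}}\omega\,\frac{(r-s)^2}{\sqrt{rs}\,D}\,d\alpha\,d\alpha\\
&\le Z^2\,\frac{2\Delta}\lambda\ \E\iint_{\{C\text{ separates }x,y\}}\omega\,d\alpha\,d\alpha\\
&\le Z^2\Big(\frac{c^2\Delta}{4\lambda}+\frac{\beta\Delta}\lambda\,Q\Big)
\le Z^2\Big(\frac{\lambda\Delta}4+Q\Big).
\end{align*}
The last step uses $c<\lambda$ and $\beta\Delta<1/2<\lambda$.
\end{itemize}
Comparing this with \eqref{eq:lower} gives $\lambda\le c$, a contradiction.
\end{proof}

\subsection{The proof in all dimensions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $d=2$, inequality \eqref{eq:main} is Proposition \ref{prop:plane}. For $d\ge3$, let $z$ minimize $f_\mu$. If $z\in\supp\mu$, then \eqref{eq:main} holds because $c_d\ge1$. Otherwise, Lemma \ref{lem:formula} and Theorem \ref{thm:high} give
\[
\min_{y\in\supp\mu}f_\mu(y)\le\int f_\mu\,d\nu_z=\int\|x-y\|\,d\bar\gamma^{\mu,z}(x,y)\le c_d\,f_\mu(z).
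\]

For sharpness we recall the example of \citet{fm}. Let $\mu_n$ be uniform measures on finite subsets of $\Sph^{d-1}$ that converge weakly to $\sigma$. The functions $f_{\mu_n}$ are $1$-Lipschitz and converge to $c_d$ at every point of the sphere, so the convergence is uniform there. Since $f_{\mu_n}(0)=1$, no constant smaller than $c_d$ satisfies \eqref{eq:main} for all $\mu_n$. Hence $\rho_d=c_d$.
\end{proof}

\end{document}
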